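# A Short Proof of Universality for Discretization Invariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretization invariant networks (DI-Nets) process a continuous signal through integrals, which can be estimated on any evenly spread point set. Wang and Golland showed that they approximate Lipschitz maps between spaces of fields, in mean with respect to a finite measure on the inputs. We give a short proof with an explicit two-layer network. The network averages finitely many stored outputs, with Gaussian weights given by the distances from the input to the corresponding stored inputs. These weights are a softmax of inner products, so the average is exactly a DI-Net. One inequality bounds its error, and dominated convergence completes the proof. The argument needs no finite-dimensional universal approximation theorem, no Stone–Weierstrass theorem, and no reconstruction of a field from its samples. Under the assumptions of the original proof, the same network is accurate uniformly over the inputs and on every discretization of small discrepancy.

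## 1 Introduction

A neural field represents an image, shape or scene as a function that can be queried anywhere. A model that takes such fields as input should depend little on where it queries them. The DI-Nets of Wang & Golland (2023) achieve this by building each nonlocal layer from an integral. Their main result, Theorem 4.1 of that paper, says that these networks approximate Lipschitz maps between fields to any accuracy.

The original proof passes through finite dimensions. It samples the input on a point set, chooses an inverse of the sampling map, and transfers the input measure to the sampled values. It then covers the graph of each output coordinate by rectangles, imitates the rectangles with ReLU ramps, and interpolates the result. Later proofs for related architectures are shorter, but they too have two stages: they replace the target by a finite-dimensional map, and then approximate that map by a network.

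In this paper we remove the second stage. A Lipschitz map is well approximated by a weighted average of its values at nearby inputs. We choose the weights so that this average is already a DI-Net.

**Summary of contributions:** we prove the universality theorem in five short steps, for all channel counts at once. Beyond elementary inequalities, the proof uses separability of $L^2$, density of continuous (or smooth) functions in $L^2$, and dominated convergence. The network has two layers, and the input measure may have atoms. We deduce the versions with vector inputs or outputs, and a uniform bound for the discretized network.

## 2 Related Work

**Approximation of operators.** Universality for maps between function spaces goes back to Chen & Chen (1995), and Kovachki et al. (2023) established it for neural operators. Lanthaler et al. (2023) showed that one spatial average provides enough nonlocality, and our network has the same encoder–decoder shape as theirs. Their proof combines mollification, a finite-rank reduction and approximation by ordinary networks, with a further cutoff argument for errors in mean.

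The shortest proofs we know are those of He et al. (2023), Krylov & Penkin (2026) and Zappala (2026). Each makes a finite-dimensional reduction on a compact set, and then invokes the classical universal approximation theorem or Stone–Weierstrass. To obtain the DI-Net theorem from them, one must also express the result in admissible layers and, for a general measure, control the network off the compact set. These works treat continuous targets and other architectures, and we do not reprove their results.

**Kernel averages.** Our approximant is the estimator of Nadaraya (1964) and Watson (1964). It is closely related to Shepard (1968) interpolation and to normalized radial basis networks (Moody & Darken, 1989). Ferraty & Vieu (2006) study it for inputs that are functions. Averaging over a finite net is also the idea behind the Leray–Schauder maps used by Zappala (2024).

**Softmax as a nearest neighbor rule.** The closest constructions concern attention on finite-dimensional inputs. Hu et al. (2025) use softmax to select the nearest interpolation point, and Liu et al. (2025) use it to select a cell of a max-affine partition. Hsu & Lai (2026) make an attention layer emulate the Nadaraya–Watson estimator. The link between Gaussian weights and softmax is thus well known. Our contribution is to apply it directly in $L^2(\Omega)$, where it replaces both the finite-dimensional reduction and the approximation theorem that follows it.

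## 3 Discretization Invariant Learning

### 3.1 Fields and Maps

Let $\Omega$ be a measurable subset of a compact metric space, with a Borel probability measure $dx$. We write $|\cdot|$ for the Euclidean norm across channels; another choice changes only constants. The norms of $L^1(\Omega)$ and $L^2(\Omega)$ satisfy $\|f\|_1\le\|f\|_2$.

Throughout, $\mathcal F_c$ is any nonempty set of square integrable fields $\Omega\to\mathbb R^c$. As in the original proof, a map $\mathcal R:\mathcal F_c\to\mathcal F_n$ is *Lipschitz* if it is so for the $L^1$ distance. It then satisfies

$$\|\mathcal R[f]-\mathcal R[g]\|_1\le L\|f-g\|_1\le L\|f-g\|_2. \tag{1}$$

Wang and Golland consider fields of finite variation $V(f)$. Their proof (their Appendix B.3) further assumes that the variation and the $L^1$ norm are bounded over all inputs. We call $\mathcal F_c$ a *bounded class* in this case, that is, when

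$$\|f\|_V:=\|f\|_1+V(f)$$

is bounded on $\mathcal F_c$. Appendix A lists their definitions of $V$. Variation plays no part in our proof of Theorem 4.1.

### 3.2 Discretization Invariant Layers

A vector-valued or function-valued **DI layer** has the respective form

$$f\mapsto\int_\Omega h(x,f(x))\,dx,\qquad f\mapsto\Big(x'\mapsto\int_\Omega h(x,x',f(x),f(x'))\,dx\Big).$$

The integrand $h$ is bounded and continuous, and it is differentiable in its parameters and in the field values. A **DI-Net** connects such layers and pointwise layers (bounded activations, sums, concatenations) in a directed acyclic graph. We identify vectors with constant fields, so the first form is a special case of the second.

Given a finite set $X\subset\Omega$, the discretized network $\hat{\mathcal T}^X$ replaces each integral by a mean over $X$. The framework pairs the variation with a discrepancy $D(X)$ through the Koksma–Hlawka inequality

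$$\Big|\frac1{|X|}\sum_{x\in X}g(x)-\int_\Omega g(x)\,dx\Big|\le V(g)\,D(X). \tag{2}$$

We draw weight functions from a fixed linear space $\mathcal P$ of bounded continuous functions that contains the constants and is dense in $L^2(\Omega)$. On any $\Omega$, the space of all bounded continuous functions qualifies. In the settings of Appendix A we take $\mathcal P$ to consist of smooth functions, so that its elements have finite variation. On a subset of a cube one may take the polynomials, with their coefficients as trainable parameters.

## 4 Universality of DI-Nets

**Theorem 4.1 (Maps between functions).** *Let $\mathcal R:\mathcal F_c\to\mathcal F_n$ be Lipschitz, and let $\nu$ be a finite Borel measure on $\mathcal F_c$ with $\int\|\mathcal R[f]\|_1\,\nu(df)<\infty$. For every $\epsilon>0$ there is a two-layer DI-Net $\mathcal T$ such that*

$$\int_{\mathcal F_c}\|\mathcal R[f]-\mathcal T[f]\|_1\,\nu(df)<\epsilon.$$

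The integrability condition is automatic under the assumptions of the original proof, since (1) makes $\mathcal R$ bounded on a bounded class. On unbounded classes it cannot be dropped (Appendix B.3).

*Proof.*

**1. Store examples.** Choose $B\ge1$ so large that $S=\{f\in\mathcal F_c:\|\mathcal R[f]\|_1\le B\}$ is nonempty and

$$\int_{\mathcal F_c\setminus S}\|\mathcal R[f]\|_1\,\nu(df)<\epsilon/3.$$

If $\mathcal R$ is bounded, take $S=\mathcal F_c$. By separability, there is a sequence $f_1,f_2,\dots$ in $S$ that is $L^2$-dense in $S$. Given $m\in\mathbb N$, choose $k_j\in\mathcal P^c$ and $v_j\in\mathcal P^n$ for $j\le m$ with

$$\|k_j-f_j\|_2\le 1/m,\qquad \|v_j-\mathcal R[f_j]\|_1\le 1/m.$$

**2. Average them.** Fix a smooth, compactly supported $\chi:\mathbb R^c\to[0,1]$ that equals $1$ on the unit ball. For an input $f$, let $q=\chi(f/m)f$. This cutoff serves only to keep the first integrand bounded. Define

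$$r_j=\|q-k_j\|_2,\qquad p_j=\frac{e^{-m^4r_j^2}}{\sum_{i\le m}e^{-m^4r_i^2}},\qquad \mathcal T_m[f]=\sum_{j\le m}p_jv_j.$$

When the squares are expanded, $\|q\|_2^2$ cancels from the quotient. Hence

$$s_j=\int_\Omega m^4\Big(2\chi\big(f(x)/m\big)\,f(x)\cdot k_j(x)-b_j\Big)dx,\qquad 
\mathcal T_m[f](x')=\sum_{j\le m}\operatorname{softmax}(s)_j\,v_j(x'), \tag{3}$$

where $b_j=\|k_j\|_2^2$. Each formula in (3) is a DI layer, the second with an integrand that is constant in $x$. Indeed, both integrands are bounded and continuous, and both are smooth in the field values and the parameters. So $\mathcal T_m$ is a two-layer DI-Net.

**3. The weights favor the nearest example.** Let $r=\min_j r_j$ and $t_j=m^2(r_j-r)\ge0$. Keeping only the largest term in the denominator of $p_j$ gives

$$p_j\le e^{-m^4(r_j^2-r^2)}\le e^{-t_j^2}.$$

Since $te^{-t^2}\le1$, we have $p_j(r_j-r)\le m^{-2}$. Summing over $j$ yields $\sum_jp_jr_j\le r+1/m$.

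**4. Bound the error.** Each $r_j$ differs from $\|f-f_j\|_2$ by at most $\|f-q\|_2+1/m$. By (1) and Step 3,

$$
\begin{aligned}
\|\mathcal R[f]-\mathcal T_m[f]\|_1
&\le L\sum_{j\le m}p_j\|f-f_j\|_2+\frac1m\\
&\le L\min_{j\le m}\|f-f_j\|_2+2L\|f-q\|_2+\frac{3L+1}{m}.
\end{aligned} \tag{4}
$$

**5. Let $m\to\infty$.** For $f\in S$, the first term of this bound tends to $0$ by density. The second tends to $0$ because $|f-q|\le|f|\,\mathbf 1_{\{|f|>m\}}$ and $f\in L^2$.

The error is continuous in $f$ for the $L^1$ distance, by (1) and (3), so it is measurable. Since $\|\mathcal T_m[f]\|_1\le\max_j\|v_j\|_1\le2B$, the error is at most $3B$ on $S$ and at most $3\|\mathcal R[f]\|_1$ off $S$. Dominated convergence on $S$ gives

$$\limsup_{m\to\infty}\int_{\mathcal F_c}\|\mathcal R[f]-\mathcal T_m[f]\|_1\,\nu(df)\le3\int_{\mathcal F_c\setminus S}\|\mathcal R[f]\|_1\,\nu(df)<\epsilon.\qquad\blacksquare$$

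The network consists of learned inner products, a softmax and a linear vector decoder, all of which appear among Wang and Golland's examples of layers. Algorithm 1 shows how it is evaluated from samples.

> **Algorithm 1: Discretized DI-Net approximation of $\mathcal R$**
>
> **Input:** values of $f$ on $X$, output point $x'$
>
> 1. $q(x)\gets\chi(f(x)/m)\,f(x)$ for $x\in X$
> 2. $s_j\gets m^4\big(\tfrac{2}{|X|}\sum_{x\in X}q(x)\cdot k_j(x)-b_j\big)$ for $j\le m$
>
> **Output:** $\sum_{j\le m}\operatorname{softmax}(s)_j\,v_j(x')$

The weights were chosen without reference to $X$, so one network serves every sufficiently even discretization. The next corollary makes this precise. Both corollaries are proved in Appendix B.

**Corollary 4.2 (Uniform error on bounded classes).** *Let $\mathcal F_c$ be a bounded class, let $\mathcal R:\mathcal F_c\to\mathcal F_n$ be Lipschitz, and let $\epsilon>0$. There are a two-layer DI-Net $\mathcal T$ and a constant $C$ such that, for all $f\in\mathcal F_c$ and all discretizations $X$,*

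$$\|\mathcal R[f]-\mathcal T[f]\|_1<\epsilon,\qquad \sup_{x'\in\Omega}\big|\mathcal T[f](x')-\hat{\mathcal T}^X[f](x')\big|\le C\,\|f\|_V\,D(X).$$

In their appendix, Wang and Golland define $\nu$ on a $\sigma$-algebra generated by finitely many point values. Corollary 4.2 covers that formulation too. A uniform bound controls the upper integral of the error against any finite measure on any $\sigma$-algebra.

**Corollary 4.3 (Maps to and from vectors).** *Theorem 4.1 holds for Lipschitz maps $\mathcal F_c\to\mathbb R^n$ and $\mathbb R^c\to\mathcal F_n$, and Corollary 4.2 holds for the former. For the latter, $\nu$ may also be Lebesgue measure on $\mathbb R^c$, provided that $\int\|\mathcal R[z]\|_1\,dz<\infty$.*

The original proof for Lebesgue measure takes the target to be bounded and compactly supported, which implies the last condition.

## 5 Conclusion

DI-Nets are universal because an integral layer can compare its input with stored examples, and a softmax can select the closest ones. By (4), the error is essentially the Lipschitz constant times the distance to the nearest stored input. The width of our network is therefore governed by covering numbers of the input class, which can be very large. We make no claim that the construction is efficient.

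## References

- T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Transactions on Neural Networks*, 6(4):911–917, 1995.
- L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- F. Ferraty and P. Vieu. *Nonparametric Functional Data Analysis*. Springer, 2006.
- J. He, X. Liu, and J. Xu. MgNO: Efficient parameterization of linear operators via multigrid. arXiv:2310.19809, 2023.
- A. Hsu and R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
- J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu, and H. Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.
- N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, and A. Anandkumar. Neural operator: Learning maps between function spaces with applications to PDEs. *Journal of Machine Learning Research*, 24, 2023.
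- A. Krylov and M. Penkin. Universal approximation of continuous functionals on compact subsets via linear measurements and scalar nonlinearities. arXiv:2602.03290, 2026.
- S. Lanthaler, Z. Li, and A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
- H. Liu, J. Y.-C. Hu, Z. Song, and H. Liu. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901, 2025.
- J. Moody and C. J. Darken. Fast learning in networks of locally-tuned processing units. *Neural Computation*, 1(2):281–294, 1989.
- E. A. Nadaraya. On estimating regression. *Theory of Probability and Its Applications*, 9(1):141–142, 1964.
- D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *Proceedings of the 23rd ACM National Conference*, 517–524, 1968.
- C. Wang and P. Golland. Discretization invariant networks for learning maps between neural fields. *Transactions on Machine Learning Research*, 2023. arXiv:2206.01178.
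- G. S. Watson. Smooth regression analysis. *Sankhyā, Series A*, 26(4):359–372, 1964.
- E. Zappala. Projection methods for operator learning and universal approximation. arXiv:2406.12264, 2024.
- E. Zappala. Universal approximation of continuous maps between topological vector spaces. arXiv:2609.07942, 2026.

# Appendix

Appendix A records two standard properties of variation, which are needed only for Corollary 4.2. Appendix B proves the corollaries and shows why Theorem 4.1 has an integrability condition.

## A More Details on Variation

Wang and Golland define the variation of a scalar field in four settings, and sum it over channels. In each, $dx$ is normalized volume.

1. On an interval, $V(f)=\int|f'|$.
2. On $[0,1]^d$, the Hardy–Krause variation is $\sum_{\alpha\in\{0,1\}^d}\int|\partial^\alpha f|$. Each integral is over the face on which the coordinates outside $\alpha$ equal $1$.
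3. For a smooth function on $[0,1]^d$ restricted to a Borel subset, $V(f)=\sum_{\alpha\in\{0,1\}^d}2^{d-|\alpha|}\int_{[0,1]^d}|\partial^\alpha f|$.
4. On a compact manifold, a fixed smooth partition of unity splits $f$ into finitely many pieces, each lying in a chart. Then $V(f)$ is a constant times the sum of their $W^{d,1}([0,1]^d)$ norms.

**Lemma A.1.** *In each setting:*

*(i) A bounded class is bounded in the supremum norm and totally bounded in $L^2$.*

*(ii) For every smooth $\psi$ there is a constant $C_\psi$ with $V(\psi f)\le C_\psi\|f\|_V$ for all $f$.*

*Proof.* It suffices to treat one channel. On the cube, put

$$N(f)=\sum_{\alpha\in\{0,1\}^d}\int_{[0,1]^d}|\partial^\alpha f|.$$

We use the one-variable inequalities

$$\sup|g|\le\int_0^1(|g|+|g'|),\qquad \int_0^1|g|\le|g(1)|+\int_0^1|g'|. \tag{5}$$

Applying the first in every variable gives $\sup|f|\le N(f)$. The Rellich–Kondrachov theorem states that bounded subsets of $W^{1,1}((0,1)^d)$ are totally bounded in $L^1$ (see Evans & Gariepy, 1992). Since $N$ dominates the $W^{1,1}$ norm and $\|g\|_2^2\le\|g\|_\infty\|g\|_1$, claim (i) holds for sets on which $N$ is bounded. The product rule gives $N(\psi f)\le C_\psi N(f)$.

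In settings 1–3, $\|\cdot\|_V$ is equivalent to $N$. This is immediate in settings 1 and 3. In setting 2 it follows by applying (5) to $\partial^\alpha f$ in each variable outside $\alpha$. Restriction to a subset preserves (i).

In setting 4, the $W^{d,1}$ norm dominates $N$, so (i) holds for each piece and hence for their sum. Claim (ii) is the product rule in $W^{d,1}$. ∎

## B Proofs

### B.1 Proof of Corollary 4.2 (uniform error on bounded classes)

The map $\mathcal R$ is bounded, so we construct $\mathcal T_m$ with $S=\mathcal F_c$. By Lemma A.1(i), once $m$ is large we have $q=f$ for all $f\in\mathcal F_c$. Moreover, $\min_{j\le m}\|f-f_j\|_2\to0$ uniformly. Indeed, for any $\delta>0$ the class has a finite $\delta$-net, and each point of that net lies within $\delta$ of some $f_j$. Now (4) gives the first inequality for $\mathcal T=\mathcal T_m$ with $m$ large.

Fix this $m$. By (2) and Lemma A.1(ii), replacing the integral in (3) by a mean over $X$ changes $s_j$ by at most

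$$2m^4\,V(f\cdot k_j)\,D(X)\le C'\,\|f\|_V\,D(X).$$

The second layer is computed exactly on any $X$. Softmax is Lipschitz and the $v_j$ are bounded, so the second inequality follows. ∎

### B.2 Proof of Corollary 4.3 (maps to and from vectors)

For vector outputs, regard $\mathcal R[f]$ as a constant field and take $v_j=\mathcal R[f_j]$. The second layer is then vector-valued, and the proofs are unchanged. For vector inputs, apply Theorem 4.1 to the set of constant fields. The passage from a vector to a constant field is a vector decoder, which the framework permits at the input.

For Lebesgue measure, choose $a>0$ with $\int_{|z|>a}\|\mathcal R[z]\|_1\,dz<\epsilon/2$, and put $w(z)=\chi(z/a)$. Take a network $\mathcal T$ with error below $\epsilon/2$ for Lebesgue measure restricted to the support of $w$. Concatenate $z$ to the input of its second layer, and multiply that layer's integrand by $w(z)$. The resulting DI-Net satisfies

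$$\|\mathcal R[z]-w(z)\mathcal T[z]\|_1\le w(z)\|\mathcal R[z]-\mathcal T[z]\|_1+(1-w(z))\|\mathcal R[z]\|_1,$$

and the right side has integral less than $\epsilon$. ∎

### B.3 The integrability condition cannot be dropped

Let $\mathcal F_1$ contain all constant fields, and let $\mathcal R[f]$ be the constant field $\|f\|_1$. This map is Lipschitz. Let $\nu$ give mass $2^{-i}$ to each of the constant fields $2^i$ and $-2^i$, for $i\ge1$.

Each layer of Section 3.2 is either bounded or pointwise linear. By induction along the graph, every DI-Net $\mathcal T$ is the sum of a linear map and a bounded map. Thus $\|\mathcal T[f]+\mathcal T[-f]\|_1\le C$ for some $C$ independent of $f$.

On the other hand, $\mathcal R[2^i]+\mathcal R[-2^i]=2^{i+1}$. The errors at these two inputs therefore sum to at least $2^{i+1}-C$. Since $\sum_i2^{-i}(2^{i+1}-C)=\infty$, every such network has infinite mean error.
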